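# The ball walk is nearly query-optimal on σ-expansions that are Lipschitz images of convex sets

Claude

*Autonomous unpublished manuscript*

For compact $\mathcal C\subset\mathbb R^d$, write $\mathcal C_\sigma$ for the union of the closed balls of radius $\sigma$ centered in $\mathcal C$, and $\pi$ for the uniform law on $\mathcal C_\sigma$. Suppose $\mathcal C_\sigma$ is a measure-preserving $L$-Lipschitz image of a convex body of diameter $D_K$, and $LD_K/\sigma\le\kappa$. Green [4] shows that the speedy ball walk with radius of order $\sigma/\sqrt d$ has conductance $\Omega(1/(d\kappa))$. This gives a warm-start sampler with $O(d^2\kappa^2)$ membership queries. We show that no membership-query algorithm improves on this by more than a power of $\log(d\kappa)$, provided that $\kappa$ lies between a power of $\log d$ and $\exp(d^c)$.

A *sampler with $T$ queries* is a randomized algorithm that knows $d,\kappa,\sigma$ and receives one point $X_0$ from an unknown law $\mu_0\le2\pi$. It asks at most $T$ adaptive questions of the form "is this point in $\mathcal C_\sigma$?", and then outputs a point. Computation is free. The sampler *succeeds* on $\mathcal C_\sigma$ if, for every such $\mu_0$, the law of its output is within total variation distance $1/4$ of $\pi$.

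## 1 Query complexity over $\mathcal C_\sigma$

We use a strict form of the embedding assumption of [2, 4]. This only strengthens a lower bound.

**Assumption 1** (Embedding). *There are a convex body $K$ and a $C^1$ diffeomorphism $g$ of $\mathbb R^d$ such that $g(K)=\mathcal C_\sigma$, $\det Dg=1$ everywhere, $g$ is $L$-Lipschitz on $K$, and $LD_K/\sigma\le\kappa$.*

Let $T^*(d,\kappa)$ be the least $T$ for which one sampler with $T$ queries succeeds on every $\mathcal C_\sigma$ satisfying Assumption 1.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $d$ and all $(\log d)^C\le\kappa\le\exp(d^c)$,*
$$\frac{d^2\kappa^2}{(\log d\kappa)^C}\le T^*(d,\kappa)\le Cd^2\kappa^2 .$$
*The lower bound holds even under the promise $L\le1+1/\log d$.*

The upper bound is a consequence of [4], and the lower bound is our contribution. It shows that changing the walk cannot substantially improve the conductance bound of [4].

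**Corollary 1.** *Let $d,\kappa$ be as in Theorem 1. Suppose a procedure using at most $q$ membership queries per step implements, on every set satisfying Assumption 1, a lazy Markov chain with stationary law $\pi$ and conductance at least $\Phi$. Then $\Phi\le\sqrt q\,(\log d\kappa)^{O(1)}/(d\kappa)$.*

When $L=1$, the map $g$ is a rigid motion on $K$, so $\mathcal C_\sigma$ is convex. Given an inscribed ball of radius $\sigma$, Liu, Peng, Stepin and Tang [6, Theorem 4.2] then sample with $\widetilde O(d^2\kappa)$ expected queries. By Theorem 1, this acceleration is already impossible at $L=1+1/\log d$.

The closest lower bounds we know are the following. Vempala [12] proves that sampling a convex body takes nearly $d^2$ membership queries. Zhou and Suzuki [14] rule out acceleration for gradient queries to smooth log-Sobolev densities, by hiding mass in a cap. Neither gives the product $d^2\kappa^2$. Upper bounds for nonconvex sets under related hypotheses appear in [1, 2, 5, 13]. We make no claim for stronger oracles, or for embeddings whose inverse must also have a small Lipschitz constant.

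Our set encodes nearly $d$ randomly labelled mazes. One of them is slow, and crossing it takes about $N^2\approx d\kappa^2$ moves. The sampler cannot tell which maze is slow, and a query returns only one bit, so it must pay for about $dN^2$ moves. Since only one maze is slow, $K$ needs to be long in only a few directions.

Random labels that force local exploration are used in the glued-trees problem [3] and the generic group model [10]. The hidden subgroup below comes from Simon's problem [11]. We construct $g$ with the transports of Rosenblatt [9] and Moser [8].

**Parameters.** For a large absolute constant $C_1$, put
$$b=\lceil7\log_2(d\kappa)\rceil,\quad n=b^2,\quad R=n^{C_1},\quad k=\lfloor d/R\rfloor,\quad p=d-2nk,$$
$$M=128^b,\quad s=n^{-6},\quad s'=n^{-3},\quad\Lambda=n^{15}.$$
Let $N$ be the largest power of two not exceeding $\kappa\sqrt d/R^3$, and let $T=\lfloor kN^2/n^2\rfloor$.

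A quantity is *tame* if its size is at most $n^{O(1)}$, with an exponent independent of $C_1$. We choose $C_1$ so that $R$ is at least $n$ times each of the finitely many tame bounds below. We then choose $c,C$ so that $R^2\le d$ and $N\ge\sqrt d$. Note that $p\ge d/2$ and $kT^2N\le2^{6b/7}$.

**Mazes.** Let $\mathbb T=(\mathbb R/128\mathbb Z)^b$. Triangulate it by cutting each unit cube into $b!$ simplices according to the order of the coordinates. A *maze of length* $H\in\{1,N\}$ is the following random simplicial complex $\mathcal X$.

- Choose a uniformly random subgroup $G\subset\{0,64\}^b$ of order $H$. For each *height* $h\in\mathbb Z/H\mathbb Z$, take a copy of $\mathbb T/G$, called a *room*.
- For each $h$, independently choose a uniformly random bijection $\beta_h$ from $\{+,-\}\times\{1,\dots,M/2H\}$ to the vertices of room $h$.
- Join $\beta_h(+,j)$ to $\beta_{h+1}(-,j)$ by a path $c_0,\dots,c_{14}$, called the *corridor* $(h,j)$.

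We call $(G,(\beta_h))$ the *wiring*. There are $M/2$ corridors, and each room vertex is an end of exactly one. Let $E_*$ be the corridor $(0,1)$.

Give all vertices independent *labels*, uniform in $B(0,1/n)\subset\mathbb R^n$, and extend them affinely over simplices to $\Psi:\mathcal X\to\mathbb R^n$. Let $\lambda:\mathcal X\to[0,1]$ be affine on simplices, equal to $1$ at the interior vertices of $E_*$ and to $0$ at all other vertices.

Take a corridor $E=(h,j)$, represent its ends by $u,v\in[0,128)^b$, and let $w\in[0,128]^b$. Its *route* consists of five phases, each parametrized by $t\in[0,1]$:

1. $w+tu$, in room $h$;
2. $u+(1-t)w$, in room $h$;
3. along $E$ at constant speed;
4. $v+tw$, in room $h+1$;
5. $w+(1-t)v$, in room $h+1$.

Let $m_E$ be the law of the position at a uniform time, with $w$ uniform. Let $m$ be the average of $m_E$ over all corridors. On each corridor, $m$ is uniform with mass $2/(5M)$. On each room, it has Lebesgue density
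$$\frac2{5M}\Big(1+\sum_{v\in\mathbb Z^b}q_0(\cdot-v)\Big),\tag{1}$$
where $q_0$ is the density of $tw$. Neither expression depends on $H$ or on the wiring.

**The density of a maze.** Let $\max_*(u,v)=(u+v)/2+\eta(u-v)$, where $\eta$ is a fixed smooth, even, convex function equal to $|t|/2$ for $|t|\ge1$. On $\mathbb R^2$, define
$$P(\xi)=\Lambda\max\nolimits_*\big(|\xi-(4,0)|^2,\,2|\xi|^2-200\big),\qquad W(\xi)=\Lambda\max\nolimits_*\big(0,\,2|\xi|^2-840\big),$$
and $U=P-W$. We have $\nabla^2P\succeq2\Lambda I$. The function $P$ equals $\Lambda|\xi-(4,0)|^2$ for $|\xi|\le8$ and is radial for $|\xi|\ge20$. The function $W$ is convex and radial, and vanishes for $|\xi|\le20$. Finally, $U$ is constant for $|\xi|\ge21$. Let $e^{-\bar U}$ be the average of $e^{-U}$ over rotations.

A *block* is a copy of $(\mathbb R^2)^n$, with polar coordinates $\theta\in(\mathbb R/\mathbb Z)^n$ and $x=(|\xi_l|-4)_{l\le n}$. Let $\omega$ be the density of $x$ when the $\xi_l$ are independent with density proportional to $e^{-P}$.

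Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[0.9,\infty)$. Put
$$\phi(x)=\chi(|x|/s)\,\omega(x),\qquad \mathsf t_a(x)=x+\chi(\sqrt n|x|)\,a\qquad(|a|\le1/n).$$
Fix a radial diffeomorphism $\mathsf d$ equal to $\sqrt\Lambda\,x$ for $|x|\le\Lambda^{-1/2}$ and to $x$ for $|x|\ge2$. We take its radial profile to have slope at least $1/4$, and its derivatives of each fixed order to be tame. For $\lambda\in[0,1]$, let
$$S_{a,\lambda}=\mathsf t_a\circ\big((1-\lambda)\mathrm{id}+\lambda\mathsf d\big),$$
and let $\omega_{a,\lambda}$ be the pushforward of $\omega$ by $S_{a,\lambda}$. The *density of the maze* is the probability density
$$f(x)=f_*(x)+\int_{\mathcal X\setminus E_*}\phi(x-\Psi(z))\,dm(z),\tag{2}$$
where
$$f_*=\int_{E_*}\omega_{\Psi(z),\lambda(z)}\,dm(z)+(1-m(E_*))(\omega-\phi).$$
The background $f_*$ depends only on the labels of $E_*$, and $f=\omega$ for $|x|\ge2$. Define
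$$V(\xi)=\sum_l\bar U(\xi_l)-\log(f/\omega)(x).$$
Under the law proportional to $\exp(-V-\sum_lW(\xi_l))$, the angles are uniform and independent of $x$, and $x\sim f$.

**The set.** Choose $i^*$ uniformly from $\{1,\dots,k\}$. Take $k$ independent mazes, of length $N$ for $i=i^*$ and of length $1$ otherwise. Write points of $\mathbb R^d$ as $(\xi,y)$, where $\xi=(\xi^1,\dots,\xi^k)$ consists of $k$ blocks and $y\in\mathbb R^p$. Let $\mathcal V=\sum_iV_i(\xi^i)$, and let $\mathcal W$ be the sum of $W$ over all $nk$ planes. Our set is
$$\Omega=\{\Gamma\le p\},\qquad\Gamma(\xi,y)=|y|^2e^{2\mathcal V(\xi)/p}+2\mathcal W(\xi).\tag{3}$$

**Lemma 1** (Geometry). *For every choice of $i^*$, wirings and labels, $\Omega$ is a set $\mathcal C_\sigma$ with $\sigma=\sqrt p/R$, and it satisfies Assumption 1 with $L\le1+1/\log d$.*

We draw $X_0$ as follows. In each block, choose a corridor $E_\circ\ne E_*$ uniformly; in block $i^*$, restrict the choice to heights $0\le h<9N/16$. Draw $z_\circ\sim m_{E_\circ}$, and let $x$ be $\Psi(z_\circ)$ plus independent noise with density proportional to $\phi$. Take uniform angles. Finally, draw $y$ uniformly from the fiber of $\Omega$ over $\xi$.

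Let $\mathcal X_{\rm far}$ consist of the rooms of maze $i^*$ with heights in $[10N/16,15N/16]$ and the corridors between them. Let $\Omega_{\rm far}$ be the set of points whose coordinate $x^{i^*}$ is within distance $s$ of $\Psi(\mathcal X_{\rm far})$.

**Lemma 2** (Warm start). *For every choice of $i^*$, wirings and labels, the law of $X_0$ is at most $2\pi$, and $\pi(\Omega_{\rm far})\ge5/16-o(1)$.*

**Lemma 3** (Exploration). *A deterministic algorithm that receives $X_0$ and makes $T$ membership queries outputs a point of $\Omega_{\rm far}$ with probability $o(1)$. The probability is over $\Omega$ and $X_0$, and the bound is uniform in the algorithm.*

These lemmas are proved in Section 2. Together they give the theorem.

*Proof of Theorem 1.* Take any sampler with $T$ queries, and apply Lemma 3 to each value of its random seed. By averaging, for some fixed $\Omega$ its output lies in $\Omega_{\rm far}$ with probability $o(1)$. Lemmas 1 and 2 show that this set and its starting law are admissible, and that the total variation error is at least $5/16-o(1)>1/4$. Hence
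$$T^*(d,\kappa)>T=\Omega\big(d^2\kappa^2/(R^7n^2)\big).$$
After enlarging $C$, this is the stated lower bound. The upper bound and Corollary 1 are verified in Section 4. $\square$

## 2 Supporting theory.

### 2.1 Transport within one block

The following lemma realizes a maze by an injective map. Its cost is linear in the length of the maze.

**Lemma 4.** *For any labelled maze of length $H$, the function $V$ and its first two derivatives are tame. There is a $C^1$ diffeomorphism $F$ of the block that preserves $\sum_lW(\xi_l)$ and satisfies*
$$\log\det DF(\xi)=V(F(\xi))-\sum_lU(\xi_l).\tag{4}$$
*Moreover, $\|DF\|/H$ is tame, and $\|DF\|$ is tame wherever some $|\xi_l|>7$.*

*Proof.* **Estimates on the density.** In one plane,
$$|\xi-(4,0)|^2=x^2+8(4+x)(1-\cos2\pi\theta).$$
Integrating over the angles gives
$$\omega(x)=\exp\big(-\Lambda|x|^2+O(n\log n)\big)\qquad(x\in[-3,3]^n).\tag{5}$$

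We repeatedly use that the gradient of the logarithm of a mixture is an average of the components' logarithmic gradients. Its Hessian is the corresponding average plus a covariance. Thus $\bar U$, and $\log\omega$ on $[-3,3]^n$, are tame together with two derivatives.

The maps $S_{a,\lambda}$, their inverses and their log-Jacobians have tame derivatives in $(x,a,\lambda)$. Therefore $\log\omega_{a,\lambda}$ is also tame with two derivatives on this cube. The same holds for $\log f^0$, where
$$f^0=\int_{\mathcal X}\omega_{\Psi(z),\lambda(z)}\,dm(z).$$

The preimage of the unit ball under $S_{a,1}$ is $B(0,\Lambda^{-1/2})$. By (5), $\omega_{a,1}\ge e^{-O(n\log n)}$ on the unit ball. The set $\{\lambda=1\}$ has $m$-measure $e^{-O(b)}$, so
$$f,\ f^0\ge e^{-O(n\log n)}\quad\text{on }B(0,1).\tag{6}$$

Since $\mathsf t_a$ translates the support of $\phi$ by $a$,
$$\varepsilon_1:=f^0-f=\int_{\mathcal X\setminus E_*}\big[(\mathsf t_{\Psi(z)})_\#(\omega-\phi)-(\omega-\phi)\big]\,dm(z).$$
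This function has integral zero and is supported in $B(0,0.9/\sqrt n)$. Because $\omega-\phi$ vanishes on $B(0,s/2)$ and $\Lambda s^2=n^3$, (5) gives
$$\|\varepsilon_1\|_{C^2}\le\exp\big(-n^3/4+O(n\log n)\big).\tag{7}$$
By (6) and (7), $\log f$ is tame with two derivatives on $[-3,3]^n$. This proves the claim about $V$.

**Parametrizing the maze.** Put $b'=\log_2(M/2H)\le7b$. Applying tent maps to $b+b'\le n$ coordinates of a uniform $\theta$ gives independent uniform variables $w\in[0,128]^b$ and $\zeta\in[-1,1]^{b'}$. Identify the sign pattern of $\zeta$ with an index $j\le M/2H$, and set
$$t=5H\Big(1-\big(1-\min_l|\zeta_l|\big)^{b'}\Big).$$
This is uniform on $[0,5H]$ and independent of $(j,w)$.

Follow the routes of $(0,j),(1,j),\dots,(H-1,j)$ for total time $t$, and call the resulting point $\gamma(\theta)$. Consecutive routes join at the point $w$ of their common room. Where a coordinate of $\zeta$ changes sign, $t=0$ and the position is the point $w$ of room $0$, whatever $j$ is. So $\gamma$ is continuous and has law $m$. The maps $\Psi\circ\gamma$ and $\lambda\circ\gamma$ have Lipschitz constants at most $H$ times a tame factor.

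Mollify these two maps to smooth functions $a(\theta)$ and $\lambda(\theta)$ with the same Lipschitz bounds. Then
$$\int\omega_{a(\theta),\lambda(\theta)}\,d\theta=f+\varepsilon_1+\varepsilon_2,$$
where $\varepsilon_2$ has integral zero and is supported in $B(0,2)$. Its $C^1$ norm can be made arbitrarily small.

**The map.** Start with the law proportional to $\exp(-\sum_lP(\xi_l))$, and compose four maps.

1. In each plane, apply Lemma 5 (Section 3) to make the angle uniform at every radius. This map is the identity for $|\xi_l|\ge20$ and has tame derivative. The change of angle is smooth in polar coordinates and vanishes at radius zero. Hence the map is $C^1$ at the origin, with derivative $I$. The density of $(\theta,x)$ is now $\omega(x)$.

2. Apply $(\theta,x)\mapsto(\theta,S_{a(\theta),\lambda(\theta)}(x))$. The density becomes $\omega_{a(\theta),\lambda(\theta)}(x)$.

3. Apply Lemma 5 to all the angles. The density becomes $(f+\varepsilon_1+\varepsilon_2)(x)$. In Steps 2 and 3, derivatives in $x$ are tame and derivatives in $\theta$ are at most $H$ times a tame factor. Step 2 fixes $\theta$, so the derivative of their composition contains only one factor $H$.

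4. By Lemma 6, write $\varepsilon_1=\operatorname{div}J_1$ in the cube $[-n^{-1/2},n^{-1/2}]^n\subset B(0,1)$, and $\varepsilon_2=\operatorname{div}J_2$ in $[-3,3]^n$. Flow $x$ for unit time along
$$v_t=\frac{J_1+J_2}{f+(1-t)(\varepsilon_1+\varepsilon_2)}.$$
The denominator solves the continuity equation for $v_t$, so the final density is $f$. By (6) and (7), with $\varepsilon_2$ small enough, the denominator is at least $f/2$ and $\|Dv_t\|\le1$. The flow therefore has bounded derivative.

Step 1 preserves radii. Steps 2–4 preserve the region where all radii lie in $[1,7]$ and are the identity outside it. On that region $W=0$, and polar coordinates have bounded distortion. So the composition $F$ preserves $\sum_lW$ and has the stated derivative bounds.

Finally, $F$ pushes $\exp(-\sum_lP)$ to $\exp(-V-\sum_lW)$. The change of variables formula gives (4). $\square$

### 2.2 Proof of Lemma 1

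By Lemma 4 and the choice of $R$,
$$|\mathcal V|+|\nabla\mathcal V|^2=O(p/n).\tag{8}$$
The Hessians of $\mathcal V$ and $\mathcal W$ are block diagonal, so their norms are tame. On $\Omega$ we have $|y|\le(1+o(1))\sqrt p$. Since $W(\xi)\ge\Lambda(2|\xi|^2-840)$, we also have
$$|\xi|^2\le420nk+\mathcal W/(2\Lambda)=o(p).\tag{9}$$

**The set is a σ-expansion.** Differentiating (3) and using (8) shows that $\|\nabla^2\Gamma\|$ is tame, hence at most $R$, wherever $|y|\le2\sqrt p$.

We claim that $|\nabla\Gamma|\ge\sqrt p$ on $\{\Gamma=p\}$. If the first term of $\Gamma$ is at least $p/2$, then $|\nabla_y\Gamma|\ge(1-o(1))\sqrt{2p}$. Otherwise $\mathcal W\ge p/4$. Convexity, $\mathcal W(0)=0$ and (9) then give $|\nabla\mathcal W|\ge\mathcal W/|\xi|\ge\sqrt p$. Hence $|\nabla_\xi\Gamma|\ge2\sqrt p-|\nabla\mathcal V|\ge\sqrt p$.

Let $z\in\partial\Omega$ have outer unit normal $\nu$. If $z+h\in B(z-\sigma\nu,\sigma)$, then $|h|^2\le-2\sigma\langle h,\nu\rangle$. Therefore
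$$\Gamma(z+h)\le p+\langle h,\nu\rangle\big(|\nabla\Gamma(z)|-R\sigma\big)\le p,$$
and this ball lies in $\Omega$. A point of $\Omega$ within distance $\sigma$ of the boundary belongs to the ball constructed at its nearest boundary point. Any other point is itself the center of a $\sigma$-ball in $\Omega$. Thus $\Omega=\mathcal C_\sigma$ for $\mathcal C=\{z:B(z,\sigma)\subset\Omega\}$.

**A convex preimage.** Fix a smooth convex function $\psi$ with $\psi(r)=r$ on $[0,21]$ and $\psi(r)=e^{r-30}$ for $r\ge40$. We also write $\psi$ for the radial map of the plane with this profile. Its log-Jacobian $\Delta=\log(\psi\psi'/r)$ has bounded gradient and Hessian. Note that $U\circ\psi=U$.

Let $\mathcal F$ act on block $i$ by the map $F_i$ of Lemma 4, preceded in block $i^*$ by $\psi$ in each plane. Put
$$u=\log\det D\mathcal F,\qquad\mathcal U_0=\mathcal V\circ\mathcal F-u,\qquad\mathcal W_0=\mathcal W\circ\mathcal F.$$
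By (4), $\mathcal U_0$ and $\mathcal W_0$ are sums over planes. The summands are $U-\Delta$ and $W\circ\psi$ in block $i^*$, and $U$ and $W$ elsewhere. In particular, $u$ is $C^1$ and $\mathcal W_0$ is convex.

The function $U+W\circ\psi$ equals $P$ for $r\le21$, and equals $2\Lambda\psi(r)^2$ plus a constant for $r\ge21$. Its Hessian is thus at least $2\Lambda I$. Consequently
$$\nabla^2(\mathcal U_0+\mathcal W_0)\succeq I,\qquad|\nabla\mathcal U_0|^2\le p/2.\tag{10}$$

The map $g_0(\xi,y)=(\mathcal F(\xi),e^{-u(\xi)/p}y)$ is a $C^1$ diffeomorphism with Jacobian one. It sends
$$K_0=\{(\xi,y):2\mathcal W_0(\xi)\le p,\ |y|\le\rho(\xi)\},\qquad\rho=(p-2\mathcal W_0)^{1/2}e^{-\mathcal U_0/p},$$
onto $\Omega$. Along any unit-speed line in $\{2\mathcal W_0<p\}$,
$$\frac{\ddot\rho}{\rho}=(\log\rho)''+\big((\log\rho)'\big)^2\le-\frac{\ddot{\mathcal W}_0}{p-2\mathcal W_0}-\frac{\ddot{\mathcal U}_0}{p}+\frac{2\dot{\mathcal U}_0^2}{p^2}\le0,$$
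by (10) and $\ddot{\mathcal W}_0\ge0$. So $\rho$ is concave and $K_0$ is convex.

**Rescaling.** On $K_0$, (9) gives $\psi(r)\le\sqrt p$ in each plane of block $i^*$. In those planes, therefore, $r=O(b)$, $|\Delta|=O(b)$ and $\|D\psi\|=O(\sqrt d)=O(N)$.

The factor $N$ in Lemma 4 arises only where $\psi$ is the identity. Thus on $K_0$, the derivative of $\mathcal F$ is at most $N$ times a tame factor in block $i^*$, and is tame in every other block. Also $|u|=O(p/n)$ on $K_0$.

Let $\Sigma$ be the linear map that multiplies block $i^*$ by $RN$, the other blocks by $R$, and $y$ by $(R^{2nk}N^{2n})^{-1/p}$. Its determinant is one. Set $K=\Sigma K_0$ and $g=g_0\circ\Sigma^{-1}$. On $K$, the three nonzero blocks of $Dg$ satisfy:

- the $\xi\xi$ block has norm at most $1/n$;
- the $yy$ block is the scalar $e^{-u/p}(R^{2nk}N^{2n})^{1/p}=1+O(1/n)$;
- the $y\xi$ block has norm at most $\sqrt{k/p}/R$ times a tame factor, which is $O(1/n)$.

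Since $K$ is convex, $L=1+O(1/n)\le1+1/\log d$.

The blocks other than $i^*$ have total norm $O(\sqrt p)$ on $K_0$, as in (9). Hence
$$D_K=O\big(R\sqrt p+RNb\sqrt n\big)=O(RNn),$$
and
$$LD_K/\sigma=O\big(R^2Nn/\sqrt d\big)=O(\kappa n/R)\le\kappa.\qquad\square$$

### 2.3 Proof of Lemma 2

Under $\pi$, the marginal density of $\xi$ is proportional to $(1-2\mathcal W/p)_+^{p/2}e^{-\mathcal V}$. This function is at most $e^{-\mathcal V-\mathcal W}$, with equality where $\mathcal W=0$. After normalization, the marginal therefore dominates on $\{\mathcal W=0\}$ the product law with uniform angles and $x^i\sim f_i$.

Suppose $E_\circ$ is uniform over a fraction $\alpha$ of the corridors of a maze, with $E_*$ excluded. By (2), the resulting $x$ has density at most $f/(\alpha\int\phi)$, and it lies in the region where $W=0$.

The Gaussian bound $P\ge\Lambda|\xi-(4,0)|^2$, applied in each plane, gives $1-\int\phi=O(ne^{-n^2/4})$. Also $k/M=o(1)$. Multiplying over blocks, the law of $X_0$ is at most $(16/9+o(1))\pi\le2\pi$.

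Now repeat the construction with heights $10N/16\le h<15N/16$ in block $i^*$. This gives a law supported in $\Omega_{\rm far}$ and bounded by $(16/5+o(1))\pi$. The second claim follows. $\square$

### 2.4 Proof of Lemma 3

Treat the output as query $T+1$. The answer to a query is determined by the query point and the $k$ numbers $f_i(x^i)$. We simulate these numbers by reading a small part of each maze. Block indices are omitted when one block is under discussion.

**Unfolding a maze.** Begin with a *root* corridor, and attach a copy of $\mathbb T$ to each end, at its origin. Attach a new corridor to every other vertex of these rooms, attach a new copy of $\mathbb T$ at its far end in the same way, and continue indefinitely. Let $\widehat{\mathcal X}$ be two disjoint copies of this complex, with roots $\widehat E_*$ and $\widehat E_\circ$.

The wiring and $E_\circ$ determine a covering map $\operatorname{pr}:\widehat{\mathcal X}\to\mathcal X$. It sends the roots to $E_*$ and $E_\circ$, and corridors to corridors. On each room it is a translation followed by the quotient by $G$. It is an isomorphism on each graph ball of radius $3$.

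By (1), $m$ lifts to a measure $\widehat m$ that does not depend on $H$ or the wiring. We can generate $z_\circ$ as the image of a point $\widehat z$ in $\widehat E_\circ$ or its two adjacent rooms. The law of $\widehat z$ is fixed, and $\widehat z$ is independent of the wiring and of $E_\circ$.

**The simulator.** Given labels on $\widehat{\mathcal X}$, let $\widehat\Psi$ be their affine extension. Let $\mathcal B(v)$ be the subcomplex spanned by the vertices within graph distance $2$ of $v$. The simulator maintains a set $A$ of vertices whose labels it has read.

Initially it reads both roots and $\mathcal B(v)$, where $v$ is a vertex of the smallest simplex containing $\widehat z$. On a query $x$, it looks for a simplex whose vertices have all been read and whose image comes within $s'$ of $x$. If there is none, it reports $f_*(x)$. Otherwise it chooses such a simplex and one of its vertices $v$ by a fixed rule, reads $\mathcal B(v)$, and reports
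$$f_*(x)+\int_{\mathcal B(v)\setminus\widehat E_*}\phi(x-\widehat\Psi(z))\,d\widehat m(z).\tag{11}$$
Formula (11), with the initial $v$, also supplies the value of $f$ used to compute the radius of the fiber containing $X_0$.

We run the algorithm against $k$ such simulators, in one of two modes. In the *real mode*, labels are pulled back from the mazes. In the *ideal mode*, all vertices of the unfolded complexes have independent labels. The ideal run is independent of $i^*$, the wirings and the corridors $E_\circ$.

Number the vertices of each non-root corridor starting from the end nearer the root. Call the corridor *entered* once $c_6$ has been read, and let $Q_i$ count the entered corridors in block $i$. Each query enters at most one corridor per block.

Let $A^+$ consist of $A$ and its neighbors. Let $\mathcal I$ be the event that, at the end of the run, $\operatorname{pr}$ is injective on $A^+$ in every block.

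**Step 1: the ideal run has no collisions and moves diffusively.** Condition on the ideal run and on $i^*$. In one block, let $Y$ consist of the room vertices in $A^+$ and both ends of every root or entered corridor. It is covered by $O(T)$ cubes of $\ell_\infty$-radius $3$, each within one room. Thus $|Y|=O(T7^b)$.

Every corridor vertex in $A^+$ has a nearest end in $Y$, and is determined by that end and its distance from it. So injectivity on $Y$ implies injectivity on $A^+$.

Expose $G$ and $E_\circ$. Then expose the images of the roots and entered corridors, with both their ends, taking parents before children. Each room encountered receives a height and an *offset*, namely the image of its origin.

Suppose the next corridor starts at a vertex whose image has not been exposed. Its preimage under $\beta_h$ is then uniform among the unexposed arguments, and the far end is uniform among the unexposed vertices of its room. At most $O(T)$ vertices have been exposed, and a room has at least $M/N$ vertices. The height increment and the new offset are therefore within total variation $O(TN/M)$ of an independent fair sign and an independent uniform vertex. The same estimate applies to the offsets of the four root rooms.

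Up to the first collision in $Y$, we may thus replace all increments and offsets by independent ones, with total error $O(T^2N/M)$. There are two kinds of collision.

- Points in different rooms collide with probability at most $N/M$ per pair. These contribute $O(T^249^bN/128^b)$.
- Points in the same room collide only if they differ by a nonzero element of $G$. The difference of two covering cubes contains at most one element of $\{0,64\}^b$. Each nonzero element belongs to $G$ with probability at most $N2^{-b}$. These contribute $O(T^2N2^{-b})$.

Summing over blocks, the coupling succeeds and $\mathcal I$ holds except with probability $O(kT^2N2^{-b})=o(1)$.

Suppose now that $Q_{i^*}\le N^2/n$. The height of each room meeting $Y$ in block $i^*$ differs from that of a root room by a sum of at most $N^2/n$ independent signs. By Hoeffding's inequality, one of these sums reaches absolute value $N/16$ with probability at most $2N^2e^{-n/512}=o(1)$. The root rooms have heights in $[0,9N/16]$, at cyclic distance at least $N/16$ from those in $\mathcal X_{\rm far}$. Hence, in the ideal mode,
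$$\mathbb P\big(Q_{i^*}\le N^2/n\ \text{ and }\ \operatorname{pr}(A_{i^*})\cap\mathcal X_{\rm far}\ne\emptyset\big)=o(1).\tag{12}$$

For fixed wirings and corridors $E_\circ$, the two modes give the same probability to any set of runs on which $\mathcal I$ holds, because all labels read in those runs belong to distinct vertices. Thus the joint laws of $i^*$, the wirings, the corridors $E_\circ$ and the run are within total variation $o(1)$ in the two modes. We may transfer events between them.

**Step 2: the real simulation is exact.** Let $\mathcal N$ be the set of points of $\mathcal X$ whose barycentric coordinates are multiples of $n^{-7}$. We have $|\mathcal N|=e^{O(b\log b)}=e^{o(n)}$. Every point can be rounded to a point of $\mathcal N$ in the same simplex, changing each coordinate by at most $n^{-7}$ and its image by at most $s$.

Suppose $z$ has barycentric coordinate at least $t$ at a vertex whose label is uniform, independently of $x$ and the other labels. Comparing volumes of balls gives
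$$\mathbb P\big(|\Psi(z)-x|\le r\big)\le(rn/t)^n.\tag{13}$$
With probability $1-o(1)$, the following hold in every block.

(a) *Simplices with no common vertex have images more than $2s'$ apart.* A violation gives two net points whose images are within $4s'$. Apply (13) with $t=1/n$. The probability for each pair is at most $(4/n)^n$.

(b) *At each query $x$, any $z$ with $|\Psi(z)-x|\le s$ has total barycentric weight at most $s'$ outside the current set $\operatorname{pr}(A)$.* Given the wirings and the past of the real simulation, the unread labels are independent and uniform. A violation gives a net point whose image is within $2s$ of $x$ and which has weight at least $s'/n$ at an unread vertex. By (13), the probability for each net point is at most $(2/n)^n$.

The union bounds involve only $e^{o(n)}$ cases.

Assume (a), (b) and $\mathcal I$, and suppose $|\Psi(z)-x|\le s$. Move the unread weight of $z$ to a read vertex of its smallest simplex. This gives a face with all vertices in $\operatorname{pr}(A)$ whose image comes within $s+2s'/n\le s'$ of $x$. By injectivity on $A^+$, this face lifts to a simplex whose vertices have all been read.

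The simulator therefore chooses some simplex and a vertex $v$. By (a), the projection of the chosen simplex shares a vertex with the smallest simplex containing $z$. Thus $z\in\operatorname{pr}(\mathcal B(v))$.

This applies to every $z$ contributing to the integral in (2), so the reported value is exactly $f(x)$. The same use of (a) covers the initial value. With probability $1-o(1)$, then, the real simulation is the true run. Moreover, on this event,
$$\text{an output in }\Omega_{\rm far}\quad\text{implies}\quad\operatorname{pr}(A_{i^*})\cap\mathcal X_{\rm far}\ne\emptyset.\tag{14}$$

**Step 3: each entered corridor costs a query.** In the real mode, condition on all randomness except the labels of $c_3,\dots,c_{11}$ in corridors other than $E_*$ and $E_\circ$. These labels are not read initially, so the simulated $X_0$ is now fixed. The algorithm becomes a fixed decision tree with $2^T$ leaves, each specifying $T+1$ points.

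Say that a leaf *hits* one of these corridors if, in the corresponding block, one of its points is within $s'$ of the image of the path $c_3,\dots,c_{11}$. For a fixed leaf, hits of different corridors are independent. By (13), each has probability at most
$$\epsilon=(T+1)\,|\mathcal N|\,(2/n)^n.$$
There are at most $kM$ corridors in all. The probability that some leaf hits at least $T$ of them is therefore at most $2^T(kM\epsilon)^T=o(1)$.

When $c_6$ is first read, the chosen vertex is $c_4$ or $c_5$, and the chosen simplex lies in the path $c_3,c_4,c_5$. On $\mathcal I$, the entered corridors have distinct images, different from the roots. Each of these images is hit by the leaf reached. Thus $\sum_iQ_i\le T$ with probability $1-o(1)$.

Transfer this event to the ideal mode, where $i^*$ is uniform and independent of $(Q_1,\dots,Q_k)$. We obtain
$$\mathbb P\big(Q_{i^*}>N^2/n\big)\le\frac{Tn}{kN^2}+o(1)=o(1).$$
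Together with (12), this shows that $\operatorname{pr}(A_{i^*})$ misses $\mathcal X_{\rm far}$ with probability $1-o(1)$. Transferring back to the real mode and applying (14) proves the lemma. $\square$

## 3 Additional Lemmas

The first lemma is a quantitative form of Rosenblatt's transformation [9].

**Lemma 5.** *Let $q(\theta,x)>0$ be smooth, with $\theta\in(\mathbb R/\mathbb Z)^n$. Suppose the partial derivatives of $\log q$ are bounded by $\alpha$ in the $\theta$ variables and by $\alpha'$ in the $x$ variables. Then there is a smooth diffeomorphism $(\theta,x)\mapsto(\Theta,x)$ pushing $q$ to $\int q(\theta,x)\,d\theta$, with*
$$|\partial_{\theta_j}\Theta_l|\le1+2\alpha,\qquad|\partial_{x_j}\Theta_l|\le2\alpha'.$$
*It is the identity on each fiber where $q$ is independent of $\theta$.*

*Proof.* Let $\Theta_l$ be the conditional distribution function of $\theta_l$ given $(x,\theta_1,\dots,\theta_{l-1})$, measured from $0$. The resulting map is triangular with positive diagonal, and it makes the angles uniform given $x$.

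Marginalization preserves the bounds on logarithmic derivatives, and conditioning at most doubles them. Integrating gives the bounds on derivatives in the conditioning variables. The derivative in $\theta_l$ is the conditional density $h$, which satisfies $\max h\le\min h+\int|h'|\le1+\alpha$. $\square$

The second lemma is the usual first step of Moser's method [8].

**Lemma 6.** *Let $\varepsilon$ be smooth, with integral zero and compact support in an open cube in $\mathbb R^n$ whose side lies in $[1/n,6]$. Then $\varepsilon=\operatorname{div}J$ for a smooth $J$ compactly supported in that cube, with $\|J\|_{C^1}\le e^{O(n\log n)}\|\varepsilon\|_{C^1}$.*

*Proof.* In each coordinate interval, take a rescaled copy $\zeta_l$ of a fixed bump of integral one. Define
$$\varepsilon^{(l)}=\zeta_1(x_1)\cdots\zeta_l(x_l)\int\varepsilon\,dx_1\cdots dx_l,\qquad J_l=\int_{-\infty}^{x_l}\big(\varepsilon^{(l-1)}-\varepsilon^{(l)}\big)\,dx_l.$$
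The integrand defining $J_l$ has integral zero in $x_l$, so $J_l$ is compactly supported in the cube. The divergence telescopes to $\varepsilon^{(0)}-\varepsilon^{(n)}=\varepsilon$. The norm bound follows from the formulas. $\square$

## 4 Upper bound.

We check that [4] gives the upper bound in Theorem 1. Take $r=\sigma/(4\sqrt d)$. Up to absolute constants, Lemma 2 and Theorem 1 of [4] state that the local conductance $\ell$ is bounded below by a positive constant, and that the speedy walk has conductance $\Omega(r/(LD_K\sqrt d))$.

The ordinary ball walk proposes a uniform point of $B(x,r)$ and accepts it if it lies in $\mathcal C_\sigma$. It uses one query per step and has stationary law $\pi$. Its ergodic flow is $\int\ell\,d\pi$ times that of the speedy walk, whose stationary law is $\ell\,d\pi/\int\ell\,d\pi$. Its lazy version therefore has conductance $\Omega(1/(d\kappa))$.

By Lovász and Simonovits [7], a lazy chain with conductance $\Phi$, started from $\mu_0\le2\pi$, has total variation error at most $\sqrt2(1-\Phi^2/2)^t$ after $t$ steps. Hence $O(d^2\kappa^2)$ queries suffice.

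The same estimate turns the chain in Corollary 1 into a sampler with $O(q/\Phi^2)$ queries. The lower bound in Theorem 1 then gives the corollary.

## 5 Notation

- $|\cdot|$ is the Euclidean norm or the size of a finite set, and $\|\cdot\|$ is the operator norm.
- $B(x,r)$ is a closed Euclidean ball, and $D_K$ is the diameter of $K$.
- $Dg$ is the Jacobian matrix of $g$, and $S_\#\omega$ is the pushforward of a density $\omega$ by $S$.
- $\widetilde O$ hides logarithmic factors.
- All $o(1)$ terms tend to zero as $d\to\infty$, uniformly over the range of $\kappa$ in Theorem 1.
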